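# A Short Proof that the Possible Worlds Hierarchy Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal structure with latent variables restricts the distributions that its visible variables can have. Fraser gave a hierarchy of finite tests for these restrictions, which compare the observed distribution with those produced by deterministic models whose latent variables are uniform. We give a short, self-contained proof that the hierarchy converges. The proof applies one linear identity twice: first to show that a smallest model has few latent values, and then to make the latent variables uniform one at a time. With $L$ latent variables and an observed distribution supported on $W$ events, the test of order $K$ needs only the tolerance $LW/(2K)$. We also recover Fraser's own tolerance, and correct an off-by-one error that affects the smallest values of his explicit constant.

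## 1 Introduction

A causal hypothesis can be refuted by observation even when some of the causes it posits are never observed. Bell's theorem [3] and the instrumental inequality [11] are familiar examples. The *causal compatibility problem* asks, in general, whether a given distribution could have arisen from a given directed acyclic graph with latent vertices.

For finite visible variables, the problem can be solved by a converging sequence of tests. Navascués and Wolfe [10] showed that the inflation technique [13] provides one such sequence. Fraser [6] obtained another from his possible worlds framework. His test of order $K$ lists the distributions produced by deterministic models with uniform latent variables of fixed cardinalities, the smallest being $K$. It accepts if one of them is close to the data. His main theorem [6, Theorem 5, with Lemma 4] says that, for a tolerance of order $1/K$, compatible distributions pass every test and incompatible ones fail at some finite order.

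Fraser's proof first bounds the latent cardinalities and then rounds the latent distributions. The first step adapts the work of Rosset, Gisin and Wolfe [12]. It uses a factorization over districts, a d-separation argument, a version of Carathéodory's theorem for sets that need not be closed, and Fenchel's refinement of that theorem, for which noise is added to make a certain set connected. The second step expands a product of $L$ rounded distributions into $2^L-1$ error terms. Rejection at finite order also requires the compatible set to be closed, which is shown for networks in [12]. Later papers extend the cardinality bound to counterfactuals [14] and quasiprobabilities [2], or develop Fraser's possibilistic algorithm [1]. We know of no other proof of the convergence theorem.

We keep Fraser's two-step plan, but three observations remove most of the work.

- A smallest deterministic model already has few latent values, by linear algebra that never looks at the graph.
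- Rounding one latent variable at a time makes the errors add, so no expansion is needed. A random offset saves roughly a factor of two, which pays for the single latent value that Fenchel's theorem was meant to save.
- If closedness is proved first, infinite latent spaces can be handled by sampling, with no convexity theorem for infinite sets.

The individual tools are not new. Viewing the observed distribution as a mixture over one latent variable, and deducing closedness from a cardinality bound, are ideas from [12]. The exchange step in Lemma 1 is the textbook proof of Carathéodory's theorem. The rounding in Lemma 3 is Madow's systematic sampling [9], and its error bound for a single distribution is known in quantization theory [4, Proposition 2]. Our contribution is to show that these tools suffice for the whole theorem. None of the cited results is assumed.

Section 2 fixes notation and records the linear identity. Section 3 treats minimal models, Section 4 proves the theorem, and Section 5 summarizes. The two appendices are not used in that proof. Appendix A compares our constant with Fraser's explicit one, and Appendix B shows that infinite latent spaces and local noise produce no further distributions.

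## 2 A Review of Functional Causal Models

### 2.1 Models and Compatibility

A **causal structure** $\mathcal G$ is a finite directed acyclic graph with visible vertices $\mathcal V$ and latent vertices $\mathcal L$. Put $L=|\mathcal L|$. As in [5, 6], latent vertices have no parents and every visible vertex has a latent parent. Each $v\in\mathcal V$ has a fixed finite sample space $\Omega_v$. For a set $S$ of vertices, write $\Omega_S=\prod_{q\in S}\Omega_q$.

The point distribution at $x$ is denoted $[x]$, and the support of $\mathtt P$ is denoted $\sigma(\mathtt P)$. Distances are measured by
$$\Delta(\mathtt P,\mathtt Q)=\sum_x|\mathtt P(x)-\mathtt Q(x)|.$$

The following definitions are those of [6].

**Definition 1 (Models).** A **(finite functional) model** for $\mathcal G$ consists of a distribution $\mathtt P_\ell$ on a finite set $\Omega_\ell$ for each $\ell\in\mathcal L$, and a function $f_v:\Omega_{\mathtt{pa}(v)}\to\Omega_v$ for each $v\in\mathcal V$, where $\mathtt{pa}(v)$ is the set of parents of $v$.

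In each **possible world** $\lambda_{\mathcal L}\in\Omega_{\mathcal L}$, evaluating the functions in causal order gives an event $\mathtt{obs}(\lambda_{\mathcal L})\in\Omega_{\mathcal V}$. The model **produces** the distribution
$$
\mathtt P=\sum_{\lambda_{\mathcal L}\in\Omega_{\mathcal L}}\Big(\prod_{\ell\in\mathcal L}\mathtt P_\ell(\lambda_\ell)\Big)\,[\mathtt{obs}(\lambda_{\mathcal L})]. \tag{1}
$$
A distribution is **compatible** with $\mathcal G$ if some model produces it. The set of compatible distributions is $\mathcal M$.

**Definition 2 (The Tests).** Let $k=(k_\ell)_{\ell\in\mathcal L}$ be positive integers, and put $K=\min_\ell k_\ell$. Let $\mathcal U^{(k)}\subseteq\mathcal M$ be the set of distributions produced by models in which each $\ell$ is uniform on $\{0,\dots,k_\ell-1\}$. A distribution $\mathtt P$ **passes the test of order $K$** with tolerance $\varepsilon(K)$ if
$$\Delta(\mathtt P,\tilde{\mathtt P})\le\varepsilon(K)\quad\text{for some }\tilde{\mathtt P}\in\mathcal U^{(k)}.$$

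Given a bound $N$ on the latent cardinalities needed to produce every compatible distribution, Fraser uses the tolerance
$$
\varepsilon_N(K)=\sum_{n=1}^{L}\frac1{n!}\left(\frac{L(N-1)}{K}\right)^n. \tag{2}
$$

### 2.2 Slices

Fix a model, a latent variable $\ell$ and a value $\lambda\in\Omega_\ell$. The **slice** $\mathtt P^{\ell=\lambda}$ is the distribution produced when $\mathtt P_\ell$ is replaced by $[\lambda]$. Grouping the worlds in Equation 1 by the value of $\ell$ gives
$$
\mathtt P=\sum_{\lambda\in\Omega_\ell}\mathtt P_\ell(\lambda)\,\mathtt P^{\ell=\lambda}. \tag{3}
$$
The slices of $\ell$ do not depend on $\mathtt P_\ell$. Changing $\mathtt P_\ell$ therefore changes only the coefficients in Equation 3.

## 3 Minimal Models

Call a model **minimal** if it has the least value of $\sum_\ell|\Omega_\ell|$ among all models producing the same distribution. Every compatible distribution has a minimal model.

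**Lemma 1.** *In a minimal model producing $\mathtt P$, the slices of each latent variable $\ell$ are linearly independent, and $|\Omega_\ell|\le|\sigma(\mathtt P)|$.*

*Proof.* No minimal model has a latent value of probability zero, since that value could be deleted. By Equation 3, every slice therefore vanishes outside $\sigma(\mathtt P)$, so the bound follows from linear independence.

Suppose that $\sum_\lambda a(\lambda)\mathtt P^{\ell=\lambda}=0$ with $a\ne0$. Summing over events gives $\sum_\lambda a(\lambda)=0$, so $a$ has a positive entry. Put
$$t=\min\{\mathtt P_\ell(\lambda)/a(\lambda) : a(\lambda)>0\}.$$
Then $\mathtt P_\ell-ta$ is a probability distribution with a zero entry. By Equation 3, using it in place of $\mathtt P_\ell$ still produces $\mathtt P$. This contradicts minimality. ∎

From now on, let $C$ be the *least* integer such that every compatible distribution has a model with all latent cardinalities at most $C$. Lemma 1 shows that $C$ exists and that $C\le|\Omega_{\mathcal V}|$.

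**Lemma 2.** *The set $\mathcal M$ is compact.*

*Proof.* After adding values of probability zero, we may take $\Omega_\ell=\{0,\dots,C-1\}$ for every $\ell$. There are then finitely many choices of the functions $f_v$. For each choice, Equation 1 is a continuous function of $(\mathtt P_\ell)_\ell$, which ranges over a product of simplices. Thus $\mathcal M$ is a finite union of compact sets. ∎

## 4 A Short Proof of Convergence

### 4.1 Making the Latent Variables Uniform

**Lemma 3.** *Suppose that a model with latent cardinalities $c_\ell$ produces $\mathtt P$. For any positive integers $k=(k_\ell)$, there is a $\tilde{\mathtt P}\in\mathcal U^{(k)}$ with*
$$\Delta(\mathtt P,\tilde{\mathtt P})\le\sum_{\ell\in\mathcal L}\frac{c_\ell}{2k_\ell}.$$

*Proof.* Fix $\ell$ and a map $g:\{0,\dots,k_\ell-1\}\to\Omega_\ell$. Make $\ell$ uniform on the domain of $g$, and have its children apply $g$ to its value before using it. This gives a model for $\mathcal G$ in which the other latent variables are unchanged. With $n_\lambda=|g^{-1}(\lambda)|$, it produces $\mathtt P'=\sum_\lambda(n_\lambda/k_\ell)\,\mathtt P^{\ell=\lambda}$. Since slices are probability distributions, Equation 3 gives
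$$
\Delta(\mathtt P,\mathtt P')\le\frac1{k_\ell}\sum_{\lambda\in\Omega_\ell}\big|n_\lambda-k_\ell\mathtt P_\ell(\lambda)\big|. \tag{4}
$$

To choose $g$, cut $[0,k_\ell)$ into half-open intervals $I_\lambda$ of lengths $k_\ell\mathtt P_\ell(\lambda)$. Draw $u$ uniformly from $[0,1)$, and set $g(i)=\lambda$ when $u+i\in I_\lambda$. Write the length of $I_\lambda$ as $m+r$, with $m$ an integer and $0\le r<1$. Then $n_\lambda$ equals $m+1$ with probability $r$ and equals $m$ otherwise, so
$$\mathbb E\,\big|n_\lambda-k_\ell\mathtt P_\ell(\lambda)\big|=2r(1-r)\le\tfrac12 .$$
Hence some $u$ makes the right side of Equation 4 at most $c_\ell/(2k_\ell)$.

Do this for each latent variable in turn, and add the errors by the triangle inequality. ∎

### 4.2 The Hierarchy of Tests

**Theorem 4 (Convergence of the Hierarchy).** *Let $\mathtt P$ be a distribution on $\Omega_{\mathcal V}$, and put $W=|\sigma(\mathtt P)|$. Let the tolerance satisfy*
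$$
\varepsilon(K)\ge\frac{L\min(C,W)}{2K},\qquad \lim_{K\to\infty}\varepsilon(K)=0. \tag{5}
$$

1. *If $\mathtt P\in\mathcal M$, then $\mathtt P$ passes every test.*
2. *If $\mathtt P\notin\mathcal M$, then $\mathtt P$ fails every test of sufficiently large order.*
3. *Each test is a finite search that can return a model producing a point of $\mathcal U^{(k)}$ nearest to $\mathtt P$.*

*The same conclusions hold for Fraser's tolerance $\varepsilon_N$, for every $N\ge C$.*

*Proof.* A compatible $\mathtt P$ has a model with all cardinalities at most $\min(C,W)$, by the definition of $C$ or by Lemma 1, whichever gives the smaller bound. Lemma 3 then gives the first claim.

An incompatible $\mathtt P$ lies at a positive distance $\delta$ from $\mathcal M$, by Lemma 2. Since $\mathcal U^{(k)}\subseteq\mathcal M$, it fails whenever $\varepsilon(K)<\delta$.

For fixed $k$ there are finitely many choices of the functions $f_v$. Trying them all gives the third claim.

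Finally, $\varepsilon_N(K)\to0$. If $N\ge C\ge2$, then
$$\varepsilon_N(K)\ge \frac{L(N-1)}{K}\ge\frac{LC}{2K},$$
so Equation 5 holds. If $C=1$, every compatible distribution is a point distribution. Constant functions place it in every $\mathcal U^{(k)}$, so it passes with any nonnegative tolerance, and the other two claims are proved as before. ∎

In particular, the tolerance $LW/(2K)$ is always valid, and it uses nothing about the graph except the number of latent variables. Fraser's possibilistic algorithm uses $W$ values per latent variable to reproduce the support of $\mathtt P$ [6, Section 4.6]; see also [1, Appendix B]. Lemma 1 shows that, for compatible $\mathtt P$, the same number of values suffices to reproduce the probabilities.

## 5 Conclusion

The convergence of the possible worlds hierarchy rests on the linearity of the observed distribution in each latent distribution. Linearity lets a redundant latent value be deleted, which bounds the cardinalities and makes the compatible set closed. It also lets the latent variables be rounded separately, which gives the rate $1/K$. The search over models is unchanged, and remains as expensive as in [6].

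## Appendix A: Comparing the Constants

Theorem 4 covers every valid cardinality bound $N$ for functional models. The proof of [6, Theorem 9] also supplies an explicit number $d$, defined through districts. That number bounds the cardinalities of models with *noisy* responses, and can be one too small for functional models. We show that the tolerance $\varepsilon_d$ is nevertheless valid whenever $d\ge3$, and that it can fail for $d=1$ and $d=2$.

### A.1 The District Bound

Fix $\xi\in\mathcal L$. Its **district** $D$ consists of the visible vertices joined to $\xi$ by an undirected path that alternates between latent and visible vertices. Let $A$ be the set of descendants of $\xi$ in $D$, and let $B=D\setminus A$.

Given a model, a set $S\subseteq\mathcal V$ and an event $x\in\Omega_{\mathcal V}$, let $q_S(x)$ be the probability that $f_v$ returns $x_v$ for every $v\in S$, when all visible arguments are read from $x$. Let $T$ be the linear map that sums a function on $\Omega_{\mathcal V}$ over $x_A$. Then
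$$Tq_D=q_B.$$
Indeed, no vertex of $B$ has a parent in $A$. Moreover, once the latent values and the coordinates outside $A$ are fixed, acyclicity gives exactly one $x_A$ satisfying the conditions for $v\in A$.

The functions $q_D$ and $q_B$ are the kernels denoted $\mathtt P_{D|\bar D}$ and $\mathtt P_{B|\bar D}$ in [6]. Let $H$ be the affine hull of the $q_D$ over all models. (Any larger affine space works equally well below.) Fraser's constant is
$$d=\max_\xi d_\xi,\qquad d_\xi=\dim H-\dim T(H).$$

**Lemma 5.** $C\le d+1$.

*Proof.* Take a minimal model, and let $q_D^\lambda\in H$ be its kernel when $\xi$ is fixed to $\lambda$. No latent variable has children both inside and outside $D$. Hence
$$\mathtt P^{\xi=\lambda}=q_D^\lambda\cdot q_{\mathcal V\setminus D}$$
pointwise, and the second factor does not depend on $\lambda$. By Lemma 1, the $q_D^\lambda$ are therefore linearly independent.

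Since $\xi$ has no child in $B$, we have $Tq_D^\lambda=q_B$ for every $\lambda$. These kernels thus lie in one fibre of $T|_H$, an affine space of dimension $d_\xi$. It follows that $|\Omega_\xi|\le d_\xi+1$. ∎

### A.2 The Resulting Tolerance

By Lemma 5 and Theorem 4, the tolerance $\varepsilon_{d+1}$ is always valid. If $d\ge3$, then
$$\varepsilon_d(K)\ge\frac{L(d-1)}K\ge\frac{L(d+1)}{2K}\ge\frac{LC}{2K},$$
so Theorem 4 also holds with $\varepsilon_d$ itself.

The restriction $d\ge3$ cannot be dropped. Take the structure $\ell\to v$ with $|\Omega_v|=d+1$, whose constant is $d$. The uniform distribution on $\Omega_v$ is compatible. At $K=1$, the set $\mathcal U^{(k)}$ contains only point distributions, each at distance $2d/(d+1)$ from it. For $d=1$ this distance is $1$, while $\varepsilon_1(1)=0$. For $d=2$ it is $4/3$, while $\varepsilon_2(1)=1$. In both cases the tolerance $\varepsilon_d$ rejects a compatible distribution.

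## Appendix B: Removing the Finiteness Assumption

Definition 1 requires finite latent spaces and deterministic responses. Once $\mathcal M$ is known to be closed, sampling shows that nothing is lost. The estimate below is the usual variance bound for U-statistics [7]. Similar sampling arguments appear in the theory of graph limits [8] and of inflation [10].

**Lemma 6.** *Suppose that $\mathtt P$ is produced on $\mathcal G$ by independent latent variables on arbitrary probability spaces, with measurable and possibly noisy responses. Then $\mathtt P\in\mathcal M$.*

*Proof.* A noisy response with finitely many outcomes is a measurable function of its parents and an independent uniform number in $[0,1]$. Append that number to one of its latent parents. We may thus assume that all responses are deterministic.

Draw $K$ samples of each latent variable, all independently. Let each latent variable now be a uniform index into its own list of samples. This is a finite model, so the random distribution $\tilde{\mathtt P}$ that it produces always lies in $\mathcal M$.

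For each event $x$, the number $\tilde{\mathtt P}(x)$ is an average of $K^L$ indicators, one for each world, and each has mean $\mathtt P(x)$. Two indicators are independent unless their worlds have the same index for some latent variable. This happens for at most a fraction $L/K$ of ordered pairs of worlds. Therefore
$$\mathbb E\sum_x\big(\tilde{\mathtt P}(x)-\mathtt P(x)\big)^2\le\frac{L\,|\Omega_{\mathcal V}|}{K}.$$
Letting $K\to\infty$ shows that $\mathtt P$ lies in the closure of $\mathcal M$, which equals $\mathcal M$ by Lemma 2. ∎
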